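# Exact subspace recovery through a single triangle inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the problem of recovering one subspace from unlabeled samples of a union of subspaces. Bako's main theorem says that a convex program returns the projector onto any subspace that carries enough of the sample weight. We prove it by summing one scalar inequality, which also gives linear growth of the cost and a bound for noisy data. The printed definition of the recovery constant contains a norm bound that has to be removed. When that bound is inactive, our theorem is exactly the printed one. When it is active, we show that the printed statement holds for lines and is false in every higher dimension. We also shorten the proof of the companion $\ell_0$ theorem, under a weaker hypothesis.**

***Index Terms*—Subspace Clustering, Convex Relaxation, Exact Recovery.**

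## I. Introduction

Let $\mathcal S_1,\dots,\mathcal S_s$ be distinct $d$-dimensional subspaces of $\mathbb R^n$, with $1\le d<n$. Let $y_1,\dots,y_N$ be unlabeled samples from their union, not all zero. Bako [1] extracts one subspace at a time by searching for its orthogonal projector. Theorem 1 of [1] justifies an $\ell_0$ formulation of this search. Theorem 2 of [1], which we regard as the main result, gives a condition under which a convex relaxation is exact.

Earlier analyses of such relaxations follow two main lines; see [2] for subspace clustering in general. The first, close to the theory of $\ell_1$ decoding [3], reduces recovery to a maximization over normalized perturbations. It is followed in [1] and, for robust regression, in [4]. The second bounds from below the growth of the cost away from the target. Lerman, McCoy, Tropp and Zhang [5] did this before [1] for the same convex program, which they call REAPER, under a different hypothesis. Growth bounds obtained from the reverse triangle inequality are also standard in robust low-rank recovery [6], [7]. We know of no proof of Bako's criterion other than the one in [1].

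This note follows the second line, and claims no novelty for that technique. The proof in [1] turns the semidefinite constraints into a bound on the perturbation and reduces optimality to a comparison of inliers with outliers. It then normalizes this comparison into a maximization, enlarges the domain of the maximization, and bounds its value. We keep only the triangle inequality and the final norm estimate, and use them sample by sample.

The discarded normalization also hides an error: read literally, Theorem 2 of [1] is false. Section II proves it with the constant corrected. Section III settles the literal statement, so that the effect of the correction is fully accounted for. No result of [1], or of any other reference, is used in the proofs.

## II. Description of the proofs

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $P_i$ be the orthogonal projector onto $\mathcal S_i$, and let $\mathscr I(P)=\{j: Py_j=y_j\}$. The $\ell_0$ problem of [1] is

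$$
\min_P\; N-|\mathscr I(P)|\quad\text{s.t. } P=P^\top,\ I_n\succeq P\succeq0,\ \operatorname{rank}(P)=d. \tag{1}
$$

**Assumption 1.** *Any $d$ samples that belong to the same $\mathcal S_i$ are linearly independent.*

**Theorem 1.** *Under Assumption 1, if $|\mathscr I(P_i)|>s(d-1)$ for some $i$, then every solution $P^\star$ of (1) belongs to $\{P_1,\dots,P_s\}$.*

*Proof.* Since $P_i$ is feasible, $P^\star$ fixes more than $s(d-1)$ samples. Some $d$ of them lie in one $\mathcal S_k$ and form a basis of it, so $P^\star P_k=P_k$. The range of $P^\star$ thus contains $\mathcal S_k$ and has dimension $d$, so $P^\star=P_kP^\star$. Transposing gives $P^\star=P^\star P_k=P_k$. □

This contains Theorem 1 of [1], which requires $|\mathscr I(P_i)|\ge sd$ for every $i$. The pigeonhole step is Bako's. The transposition replaces his diagonalization and count of eigenvalues.

We turn to the convex problem, for which Assumption 1 is not needed. Given positive weights with $w_1+\dots+w_N=1$, it reads

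$$
\min_P\; f(P)=\sum_{j=1}^N w_j\|(I_n-P)y_j\|\quad\text{s.t. } P=P^\top,\ I_n\succeq P\succeq0,\ \operatorname{tr}(P)=d. \tag{2}
$$

Let $\mathcal T$ be the space of symmetric $n\times n$ matrices of trace zero. Put $\eta=\max_j\|y_j\|$ and $g(\Delta)=\sum_j w_j\|\Delta y_j\|$. The recovery constant is

$$
r=\sup_{\Delta\in\mathcal T\setminus\{0\}}\frac{\|\Delta\|}{g(\Delta)}\in(0,\infty]. \tag{3}
$$

This is the constant $r(YW)$ of [1], without the side constraint $\|\Delta\|\le1$ discussed in Section III.

**Theorem 2.** *If*

$$
\sum_{j\in\mathscr I(P_i)}w_j>1-\frac1{2\eta r}, \tag{4}
$$

*then $P_i$ is the unique solution of (2).*

*Proof.* With $\omega=\sum_{j\notin\mathscr I(P_i)}w_j$, condition (4) says that $2\eta\omega<1/r$. Take a feasible $P\ne P_i$, so that $\Delta=P-P_i\in\mathcal T$. Put $a_j=\|(I_n-P_i)y_j\|$ and $b_j=\|\Delta y_j\|$. By the triangle inequality,

$$
\|(I_n-P)y_j\|\ge|a_j-b_j|=a_j+b_j-2\min(a_j,b_j). \tag{5}
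$$

The minimum is zero for $j\in\mathscr I(P_i)$, and at most $\eta\|\Delta\|$ for every $j$. Summing with the weights $w_j$ gives

$$
f(P)-f(P_i)\ \ge\ g(\Delta)-2\eta\omega\|\Delta\|\ \ge\ \Big(\frac1r-2\eta\omega\Big)\|\Delta\|\ >\ 0. \tag{6}
$$

□

The proof never uses $I_n\succeq P\succeq0$. Under (4), the cost therefore grows at least linearly away from $P_i$ among all symmetric matrices of trace $d$. Nothing in the rest of this note is needed for Theorems 1 and 2.

### A. Weakening the condition

Condition (4) can hold only for hyperplanes. Indeed, if $u,v\in\mathcal S_i^\perp$ are orthonormal, then $\Delta=uu^\top-vv^\top$ gives $1/r\le g(\Delta)\le\eta\omega$.

This limitation belongs to the criterion and not to the proof. Inequality (6) uses (3) only for $\Delta=P-P_i$ with $P$ feasible. Theorem 2 therefore remains true, with the same proof, when $r$ is replaced by the supremum $r_i\le r$ over those nonzero differences.

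The resulting condition can be met in every codimension. To see this, consider the weighted form of the permeance statistic of [5],

$$
p=\min_{u\in\mathcal S_i,\ \|u\|=1}\ \sum_{j\in\mathscr I(P_i)}w_j|u^\top y_j|.
$$

Let $P$ be feasible, $\Delta=P-P_i$ and $Q=I_n-P_i$. Then $\Delta=\Delta P_i+P_i\Delta Q+QPQ$. The last term is positive semidefinite, with trace $-\operatorname{tr}(\Delta P_i)\le d\|\Delta P_i\|$. Hence $\|\Delta\|\le(d+2)\|\Delta P_i\|$. For a unit vector $x$ with $\|P_i\Delta x\|=\|\Delta P_i\|$, we also have

$$
g(\Delta)\ge\sum_{j\in\mathscr I(P_i)}w_j\,|(P_i\Delta x)^\top y_j|\ge p\,\|\Delta P_i\|.
$$

Thus $1/r_i\ge p/(d+2)$, and recovery is exact whenever $2(d+2)\eta\omega<p$.

## III. Special case of an active norm bound

The constant printed in [1] is

$$
r_0=\max\{\|\Delta\|:\ \Delta\in\mathcal T,\ g(\Delta)=1,\ \|\Delta\|\le1\}. \tag{7}
$$

By the *printed statement* we mean Theorem 2 with $r_0$ in place of $r$. The argument in [1] rescales a perturbation so that $g(\Delta)=1$ while retaining $\|\Delta\|\le1$, which the rescaling need not preserve.

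The difference matters. Take the four coordinate vectors of $\mathbb R^4$ as samples, with equal weights and $d=3$. Then $\eta=1$, and $\Delta=\operatorname{diag}(1,1,-1,-1)$ shows that $r_0=1$. Each coordinate hyperplane has weight $3/4>1/2$, so each would be the unique solution. The general situation is as follows.

**Proposition 1.** *Suppose that the set in (7) is nonempty, so that $r_0$ is defined.*

1) *We have $r_0=\min(r,1)$. Hence the printed statement coincides with Theorem 2 if $r\le1$, and in particular if $r_0<1$.*
2) *If $r>1$ and $d=1$, the printed statement is true.*
3) *For every $2\le d<n$, it is false for some data with $r>1$ that satisfy Assumption 1.*

*Proof.* 1) The unit sphere of $\mathcal T$ is compact, and it is connected because $\dim\mathcal T\ge2$. Its image under $g$ is therefore a closed interval with left endpoint $1/r$. The candidates in (7) are the matrices $U/g(U)$ with $U$ on this sphere and $g(U)\ge1$. The least such value of $g(U)$ is $\max(1/r,1)$.

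2) Here $r_0=1$. Let $A$ and $B$ be the sums of $w_j\|y_j\|$ over $\mathscr I(P_i)$ and over its complement, respectively. Any candidate in (7) shows that $A+B\ge1$, while the printed condition gives $B\le\eta\omega<1/2$. Hence $A>B$.

Write $P_i=uu^\top$, take a feasible $P\neq P_i$, and set $z=(I_n-P)u$. Then $z\ne0$, since a positive semidefinite matrix of trace one that fixes $u$ equals $uu^\top$. A sample $y\in\mathcal S_i$ has residual $\|(I_n-P)y\|=\|y\|\|z\|$.

Any other sample has the form $y=\alpha u+\beta v$, where $v\perp u$ is a unit vector and $\beta=\|(I_n-P_i)y\|$. Since $v^\top Pv\le\operatorname{tr}(P)-u^\top Pu=u^\top z$,

$$
\|(I_n-P)y\|\ge v^\top(I_n-P)y\ge\beta+(\alpha v-\beta u)^\top z\ge\beta-\|y\|\|z\|.
$$

Summing gives $f(P)-f(P_i)\ge(A-B)\|z\|>0$.

3) Let $e_j$ denote the coordinate vectors. Take $y_j=2e_j$ for $1\le j\le d+1$, with $w_1=4/5$ and all other weights equal to $1/(5d)$. Let $\mathcal S_1$ be spanned by all samples except $y_2$, and $\mathcal S_2$ by all samples except $y_3$. Assumption 1 holds and $\eta=2$.

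For $t=(5d-4)/(8d-2)\in(0,1)$, the matrix $\Delta=\operatorname{diag}(t,-1,1-t,0,\dots,0)\in\mathcal T$ has norm one, and

$$
g(\Delta)=\frac{8t}5+\frac{2(2-t)}{5d}=1.
$$

So $r_0=1$ and the printed threshold is $3/4$. Both subspaces have weight $1-1/(5d)>3/4$, but $P_1$ and $P_2$ cannot both be the unique solution. By part 1 and Theorem 2, these data have $r>1$. □

## IV. Robust formulation

Inequality (5) does not require the samples to lie on the subspaces. It therefore also gives a stability bound, of the kind obtained under other hypotheses in [5].

**Corollary 1.** *Let the samples be arbitrary and let $J\subset\{1,\dots,N\}$. Put $\omega_J=\sum_{j\notin J}w_j$ and $R=\sum_{j\in J}w_j\|(I_n-P_i)y_j\|$. If $2\eta\omega_J<1/r$, then every solution $P^\star$ of (2) satisfies*

$$
\|P^\star-P_i\|\le\frac{2R}{1/r-2\eta\omega_J}.
$$

*Proof.* Apply (5) with $\Delta=P^\star-P_i$. Bound the minimum by $a_j$ on $J$ and by $\eta\|\Delta\|$ elsewhere. Summing gives

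$$
0\ge f(P^\star)-f(P_i)\ge(1/r-2\eta\omega_J)\|\Delta\|-2R.\qquad\square
$$

## V. Example

The short proof loses nothing in the constant. Take $n=2$, $d=1$, $y_1=e_1$ and $y_2=e_2$, with the two axes as subspaces. Every matrix in $\mathcal T$ is a multiple of a reflection, so $g(\Delta)=\|\Delta\|$ and $r=r_0=\eta=1$. Theorem 2 recovers the first axis as soon as $w_1>1/2$. At $w_1=1/2$ the two axes have equal cost, so neither is the unique solution. The inequality in (4) must therefore be strict, and its factor $2$ cannot be lowered.

## VI. Conclusion

Bako's recovery criterion follows by summing the scalar inequality (5), with no auxiliary maximization and no use of the semidefinite constraints. The norm bound in the printed constant should be deleted: where it changes the constant, the resulting statement is valid in general only for lines. The $\ell_0$ theorem needs only the pigeonhole principle and one transposition.
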